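# Hyperplane Queries Faster than Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding, among $N$ unit vectors, one that is almost closest to a query hyperplane. At angular error $\gamma$, the hash functions of Jain, Vijayanarasimhan and Grauman give query time $N^{1-O(\gamma^2)}$, and later hashing schemes improve the constant in the exponent. We give a data structure with query time $N^{1-\gamma^{1/2+o(1)}}$, using space and preprocessing time about $N^{1+\delta}$ for any fixed $\delta>0$. Here $o(1)$ tends to zero with $\gamma$. The bound holds for arbitrary data in any dimension, and queries are answered one at a time. For small $\gamma$ it lies below a known lower bound for hash tables and filters. The method summarizes each small group of points by a polynomial. A Frobenius identity then lets us evaluate all these polynomials at the query with very little work per polynomial. A variant is correct for all hyperplanes simultaneously, so it supports the adaptive queries made by an active learner.

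## 1 Introduction

A margin-based active learner repeatedly asks for the unlabeled point closest to its current decision boundary. Jain, Vijayanarasimhan and Grauman [1] showed that this search can be approximated in sublinear time. They measure distance by the squared angle between a point and the hyperplane. If some point is within distance $r$, their hash tables find a point within $r(1+\epsilon)$ in time $O(N^\rho)$, with $\rho<1$.

The *saving* $1-\rho$ is small when points lie close to the boundary. For fixed $\epsilon$ it is $\Theta(r)$ as $r\to0$, and the later hash functions that we know of do not improve this order.

We raise the saving to $r^{1/4+o(1)}$. More generally, we find a point whose angle to the hyperplane is within $\gamma$ of the smallest one, with saving $\gamma^{1/2+o(1)}$. The smallest angle need not be known in advance.

The proof has two parts. First, we construct a low-degree polynomial whose value tells whether a group of points meets a thin slab. This adapts a technique from offline nearest neighbor search, where fast matrix multiplication evaluates such polynomials on a large batch of queries. Second, we show how to evaluate them almost as cheaply on a single query. This second part is the main technical contribution.

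## 2 Related Work

We discuss hyperplane hashing, algebraic methods for batches of queries, and online algebraic computation.

**Hyperplane hashing.** The H-Hash and EH-Hash families of [1] were followed by bilinear and multilinear families [2, 3] and by methods for unnormalized data [4]. Aumüller et al. [5] obtain $\rho=(1-\sin^2\gamma)/(1+\sin^2\gamma)$ for finding a point within angle $\gamma$ when some point lies on the hyperplane. The quadratic embedding of [1] can also be combined with data-dependent near neighbor search [6, 7] or farthest neighbor search [8]. These combinations again save $\Theta(\gamma^2)$.

**Polynomial methods for batches.** Valiant [9] used Chebyshev polynomials to beat hashing for approximate closest pairs. Alman and Williams [10] constructed probabilistic polynomials for thresholds by sampling at several scales and interpolating. Alman, Chan and Williams [11] multiplied the two kinds of polynomial. They obtained saving $\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))$ for a batch of $N$ near neighbor queries with approximation factor $1+\varepsilon$. Our Sec. 3.2 is a two-sided version of their construction.

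**Online algebraic computation.** Larsen and Williams [12] obtain a subpolynomial speedup for online Boolean matrix-vector products. Alman and Vassilevska Williams [13] obtain polynomial speedups for thin products when a list of possible query vectors is supplied beforehand. We have no such list. From Kedlaya and Umans [14] we take the strategy of alternating Chinese remaindering with lifting to the integers. We also use tabulation in the style of the Four Russians [15], and a truncation modulo prime powers that is related to modulus amplification [16].

## 3 Approach

Let $\mathcal D$ be a set of $N$ unit vectors in $\mathbb R^d$. A query is the unit normal $\boldsymbol w$ of a hyperplane through the origin. If $\theta_{\boldsymbol x,\boldsymbol w}$ is the angle between $\boldsymbol x$ and $\boldsymbol w$, the angle from $\boldsymbol x$ to the hyperplane is

$$\alpha(\boldsymbol x,\boldsymbol w)=|\theta_{\boldsymbol x,\boldsymbol w}-\pi/2|.$$

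The distance used in [1] is $d_\theta=\alpha^2$. We work on a word RAM. Real arithmetic and Gaussian sampling are used only to compute the sign codes of Sec. 3.1. Logarithms written $\log$ are binary.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Fix $\gamma\in(0,1/4]$ and $\delta\in(0,1/2]$, and put*

$$\eta=\sqrt\gamma\cdot 2^{-C(\log\log(1/\gamma))^2}.$$

*There is a randomized data structure with space and expected preprocessing time $O\big(b(dN+N^{1+\delta})\big)$ and worst-case query time $O\big(b(d+N^{1-\delta\eta})\big)$, whose answer $\boldsymbol x\in\mathcal D$ satisfies*

$$\alpha(\boldsymbol x,\boldsymbol w)\le\min_{\boldsymbol x'\in\mathcal D}\alpha(\boldsymbol x',\boldsymbol w)+\gamma \tag{1}$$

*in either of the following senses.*

- *(a) With $b=O(\log N)$, inequality (1) holds for each fixed $\boldsymbol w$ with probability at least $1-1/N$.*
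- *(b) With $b=O(d+\log N)$, with probability at least $1-1/N$ it holds for all $\boldsymbol w$ simultaneously.*

*The constants in $O(\cdot)$ depend only on $\gamma$ and $\delta$.*

To solve the $(r,r(1+\epsilon))$ problem of [1], take $\gamma=\min\{1/4,\sqrt r(\sqrt{1+\epsilon}-1)\}$. For fixed $\epsilon$ and $\delta$, the saving is $r^{1/4+o(1)}$.

Sec. 3.1 replaces vectors by bit strings. Sec. 3.2 constructs the polynomials, and Sec. 3.3 shows how to evaluate them. Sec. 3.4 proves the theorem, and Sec. 3.5 applies it to active learning.

### 3.1 Background: Sign Codes and Covering

Let $I=\lceil\log_4(22/\gamma)\rceil$ and $\beta=4^{-I}$. Thus $7\pi\beta\le\gamma$ and $2^I=\Theta(\gamma^{-1/2})$.

Draw $b$ independent standard Gaussian vectors. The *code* of a unit vector is the string of signs of its inner products with them. Given a query $\boldsymbol w$, let $t(\boldsymbol x)$ be the fraction of positions where the codes of $\boldsymbol x$ and $\boldsymbol w$ differ. Each position differs with probability $\theta_{\boldsymbol x,\boldsymbol w}/\pi$ [17, 18]. We require

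$$|t(\boldsymbol x)-\theta_{\boldsymbol x,\boldsymbol w}/\pi|\le\beta\qquad\text{for all }\boldsymbol x\in\mathcal D. \tag{2}$$

For fixed $\boldsymbol w$, Hoeffding's inequality gives (2) with probability at least $1-1/(2N)$ for some $b=\Theta_\gamma(\log N)$. The sets $\{\boldsymbol g:\operatorname{sign}(\boldsymbol g^T\boldsymbol x)\ne\operatorname{sign}(\boldsymbol g^T\boldsymbol w)\}$ are symmetric differences of two halfspaces, so they have VC dimension $O(d)$. By uniform convergence [19], some $b=\Theta_\gamma(d+\log N)$ gives (2) for all $\boldsymbol w$ with the same probability.

We will twice use the following *covering argument*. Suppose a random choice serves each of $M$ items with probability at least $1/2$. Then $\lceil\log M\rceil+1$ independent choices together serve all items with probability at least $1/2$. We find such a list by sampling, checking and retrying.

### 3.2 Polynomials that Detect a Slab

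Split the database into groups of at most $s=2^\sigma$ points, where the integer $\sigma$ is large in terms of $I$. For a group $G$ and a target $\tau\in\{0,\beta,2\beta,\ldots,1\}$, we want to test whether some $\boldsymbol x\in G$ has $t(\boldsymbol x)$ close to $\tau$.

Put $m_i=4^{i+1}\sigma$ for $1\le i\le2I$, and $m=m_{2I}$. Sample $m$ code positions independently and uniformly. Let $v\in\{0,1\}^m$ be the query's bits at these positions. Let $t_i(\boldsymbol x)$ be the fraction of the first $m_i$ sampled positions at which $\boldsymbol x$ and the query differ. For fixed $\boldsymbol x$, this is an affine function of $v$.

For $1\le i\le I$, consider the multiples of $1/m_i$ in $[0,1]$ that are within $4\cdot2^{-i}$ of $\tau$. Let $\phi_i$ be the interpolating polynomial that equals $1$ at those within $2^{-i}$ of $\tau$ and $0$ at the others. Its degree is at most $\Delta_i=32\cdot2^i\sigma$.

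Let $\mathrm{Ch}_\Delta$ be the Chebyshev polynomial of the first kind of degree $\Delta=2^I(\sigma+2)$. Define

$$Q_{\boldsymbol x,\tau}(v)=\prod_{i=1}^I\phi_i(t_i(\boldsymbol x))\cdot\mathrm{Ch}_\Delta\!\left(1+\frac{9\beta^2-(t_{2I}(\boldsymbol x)-\tau)^2}{4\beta}\right),\qquad Q_{G,\tau}=\sum_{\boldsymbol x\in G}Q_{\boldsymbol x,\tau}.$$

These polynomials have degree at most $\sum_i\Delta_i+2\Delta\le k$, where

$$k=70\cdot2^I\sigma. \tag{3}$$

**Claim 3.2.** *Fix the codes of the query and of $G$. With probability at least $9/10$ over the sampled positions, both of the following hold.*

- *If some $\boldsymbol x\in G$ has $|t(\boldsymbol x)-\tau|\le\beta$, then $Q_{G,\tau}(v)\ge2s$.*
- *If every $\boldsymbol x\in G$ has $|t(\boldsymbol x)-\tau|\ge4\beta$, then $Q_{G,\tau}(v)\le s$.*

*Proof.* By Hoeffding's inequality, except with probability $4Ise^{-2\sigma}\le1/10$, we have $|t_i(\boldsymbol x)-t(\boldsymbol x)|\le2^{-i-1}$ for all $i\le2I$ and all $\boldsymbol x\in G$. Assume this, fix $\boldsymbol x$, and omit it from the notation.

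The value $t_1$ is always an interpolation node of $\phi_1$. If $|t_{i-1}-\tau|\le2^{-(i-1)}$, then $|t-\tau|\le3\cdot2^{-i}$, so $t_i$ is an interpolation node of $\phi_i$. Hence the first $i\le I$ with $|t_i-\tau|>2^{-i}$, if there is one, contributes a zero factor.

If there is no such $i$, all the factors $\phi_i(t_i)$ equal $1$. In that case

$$|t_{2I}-\tau|\le\tfrac32\cdot2^{-I}+\beta/2\le2\sqrt\beta,$$

so the argument of $\mathrm{Ch}_\Delta$ is nonnegative. Thus $Q_{\boldsymbol x,\tau}(v)\ge-1$ in every case.

If $|t-\tau|\ge4\beta$, the argument of $\mathrm{Ch}_\Delta$ is at most $1$. Either a factor vanishes or this argument lies in $[0,1]$, so $Q_{\boldsymbol x,\tau}(v)\le1$.

If $|t-\tau|\le\beta$, then $|t_i-\tau|\le2^{-i}$ for all $i\le I$, and the argument is at least $1+\beta\ge\cosh\sqrt\beta$. Therefore

$$Q_{\boldsymbol x,\tau}(v)\ge\cosh(\Delta\sqrt\beta)\ge\tfrac12e^{\sigma+2}\ge3s.$$

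Summing over $G$ proves both statements. $\square$

**Claim 3.3.** *We can compute a multilinear polynomial $\widetilde Q_{G,\tau}$ of degree at most $k$, with integer coefficients of absolute value $2^{O(Ik)}$, whose value at any $v\in\{0,1\}^m$ determines $Q_{G,\tau}(v)$ to within $1/2$. This takes time $2^{O(Ik)}$.*

*Proof.* We first bound $Q_{G,\tau}$ on the whole cube. In Newton's forward formula for $\phi_i$, the $j$th difference has absolute value at most $2^j$, and $j\le\min(m_i,\Delta_i)$. Since $4m_i=2^{i-1}\Delta_i$, every integer $0\le a\le m_i$ satisfies

$$|\phi_i(a/m_i)|\le\sum_{j\le\Delta_i}2^j\frac{(2m_i)^j}{j!}\le(e2^{i-1})^{\Delta_i}.$$

The argument of $\mathrm{Ch}_\Delta$ has absolute value at most $1/\beta$, so that factor is at most $(2/\beta)^\Delta$ in absolute value. Hence $|Q_{G,\tau}|\le2^{O(Ik)}$ on the cube.

By Möbius inversion, each multilinear coefficient is a signed sum of at most $2^k$ values on the cube. Since $m\le8^Ik$, the number $M$ of monomials of degree at most $k$ is $2^{O(Ik)}$. Multiply each coefficient by $M$ and round to the nearest integer. The result satisfies $|\widetilde Q_{G,\tau}(v)/M-Q_{G,\tau}(v)|\le1/2$. $\square$

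### 3.3 Evaluating Many Polynomials at One Point

Each polynomial above has far more than $s$ coefficients, so reading it is slower than scanning its group. However, all groups are evaluated at the same point $v$, and we can share the work between them.

Fix an integer $\lambda$ larger than a suitable absolute constant. Let $\mathcal P(m,k)$ be the class of multilinear polynomials in $m$ variables of degree at most $k$, with integer coefficients of absolute value at most $2^{\lambda k}$. Throughout this subsection, $k$ is sufficiently large in terms of $\lambda$, and machine words are long enough to address the data structure.

**Lemma 3.4.** *There is $f=2^{O(\log^2\lambda)}$ with the following property. If $m\le2^\lambda k$, any $W$ members of $\mathcal P(m,k)$ can be preprocessed in space and expected time $W2^{fk}$. Given any $v\in\{0,1\}^m$, all $W$ values can then be computed exactly in time*

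$$W2^{k/2^\lambda}+2^{fk}.$$

We prove the lemma by repeatedly halving the degree. To do this, we mix the polynomials so that each mixture depends on $v$ through a short list of affine functions, apart from a low-degree remainder. We then tabulate the remainder for every value of the short list.

**Accounting.** A class of functions of $v$ has *cost* $(S,K)$, where $S\ge K\ge1$, if the following holds for every $W\ge1$. Any $W$ members can be preprocessed in space and expected time $WS$, and then evaluated at a common point in time $WK+S$.

A *$(T,q)$-reduction* from a class consists of a batch size $W_0\le T$ and at most $qW_0$ target classes. It converts any batch of $W_0$ members into one member of each target class, in space and expected time $T$, including any setup. The values of these targets at $v$ must yield the values of the batch in time $qW_0$. The target classes do not depend on the batch.

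If every target class has cost $(S,K)$, the original class has cost

$$(3qTS,\ 2qK). \tag{4}$$

To see this, form $\lceil W/W_0\rceil$ batches, padding with zeros, and build one structure for each target class. Preprocessing takes at most $W(T+qTS)$. A query takes at most

$$qW_0\big(\lceil W/W_0\rceil(K+1)+S\big)\le2qKW+3qTS.$$

**Registers.** Fix a prime $\ell\ge11$ and an integer $\kappa\ge1$. Let $R$ be the ring of functions $\{0,1\}^m\to\mathbb Z/\ell^\kappa$, represented as multilinear polynomials in $v$.

A *register of order $n$* is a list $p=(p_i)_{i\in\{0,1\}^{3n}}$ of affine functions of $v$ with integer coefficients, one of which is the constant $1$. Its *height* is $\max_{i,v}|p_i(v)|$. Given registers $p^1,\ldots,p^L$ of order $n$, let $\mathcal F(p^1,\ldots,p^L;E)$ be the class of functions

$$F=\sum_{i=(i_1,\ldots,i_L)}A_i\prod_{j=1}^Lp^j_{i_j},\qquad A_i\in R,\quad\deg A_i\le E. \tag{5}$$

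A member is given by its list of coefficients $A_i$. The next claim shortens the registers at the price of increasing their number.

**Claim 3.5.** *Put*

$$n'=\lceil0.998n\rceil+1,\qquad E'=E+\kappa+6\ell Le^{-n/200}.$$

*Suppose $m\le8^\lambda k$, $E'\le k$, and all heights are at most $2^k$. Then $\mathcal F(p^1,\ldots,p^L;E)$ has a $(T,q)$-reduction with $T=2^{O(n\ell L+\lambda k)}$ and $q=(n\ell Lk)^{O(1)}$. Each target class has the form (5), with $\ell L$ registers of order $n'$ and degree bound $E'$. Heights increase by a factor of at most $\ell^n$.*

*Proof.* Let $h=\lceil\ell/3\rceil$, so $h/\ell<0.4$. Write $\ell=h_1+h_2+h_3$ with $0\le h_1,h_2,h_3\le h$. The batch size is $W_0=(\ell-h)^{3nL}$. Index a batch as $(F_\nu)$, where $\nu\in\{0,\ldots,\ell-h-1\}^{3nL}$, and let $A^\nu_i$ be the coefficients of $F_\nu$.

*Step 1: encode the batch as one linear map.* For each register introduce $3n$ indeterminates $z_j$, and put

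$$P_j(z_j)=\sum_{i\in\{0,1\}^{3n}}p^j_i\,z_j^{\,i}\in R[z_j].$$

Let $z=(z_1,\ldots,z_L)$. The exponent vectors $\nu+\ell i$ are distinct for distinct pairs $(\nu,i)$. We can therefore define an $R$-linear map $X:R[z]\to R$ by $X(z^{\nu+\ell i})=A^\nu_i$, with $X=0$ on all other monomials. Put $a_j=P_j(z_j^\ell)$, where the power is taken coordinatewise. Then

$$F_\nu=X\Big(z^\nu\prod_ja_j\Big). \tag{6}$$

*Step 2: apply Frobenius.* For every $v$, the coefficients of $P_j$ are integers. The Frobenius identity and Fermat's little theorem give $a_j-P_j(z_j)^\ell\in\ell R[z]$. So any product of $\kappa$ such differences vanishes, and

$$\prod_ja_j=\sum_{|U|<\kappa}\ \prod_{j\in U}(a_j-P_j^\ell)\prod_{j\notin U}P_j^\ell=\sum_{|U|<\kappa}\mu_U\prod_{j\in U}a_j\prod_{j\notin U}P_j^\ell. \tag{7}$$

Here $U$ ranges over subsets of $\{1,\ldots,L\}$, and the integers $\mu_U$ come from expanding the differences.

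*Step 3: interpolate.* Split $z_j$ into three parts $z_{j1},z_{j2},z_{j3}$ of $n$ variables each. With a second set of variables $u$, split in the same way, define

$$\psi_j=P_j(u_{j1},z_{j2},z_{j3})^{h_1}\,P_j(z_{j1},u_{j2},z_{j3})^{h_2}\,P_j(z_{j1},z_{j2},u_{j3})^{h_3},$$

$$\Psi(z,u)=\sum_{|U|<\kappa}\mu_U\prod_{j\in U}a_j\prod_{j\notin U}\psi_j.$$

By (7), $\Psi(z,z)=\prod_ja_j$. Each $P_j$ is multilinear, so $\Psi$ has degree at most $h$ in each coordinate of $u$. Hence $u^\nu\Psi(z,u)$ has degree at most $\ell-1$ in each such coordinate.

Let $\Omega=\{0,\ldots,\ell-1\}^{3nL}$, with Lagrange basis $(\Lambda_u)_{u\in\Omega}$. This basis is defined over $\mathbb Z/\ell^\kappa$, because differences of distinct elements of $\{0,\ldots,\ell-1\}$ are units. Interpolating in $u$ and then evaluating at $z$ gives

$$z^\nu\Psi(z,z)=\sum_{u\in\Omega}u^\nu\Lambda_u(z)\Psi(z,u).$$

Applying $X$ and using (6),

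$$F_\nu=\sum_{u\in\Omega}u^\nu Y_u,\qquad Y_u=X\big(\Lambda_u(z)\Psi(z,u)\big). \tag{8}$$

*Step 4: pass to smaller grids.* A *grid* $B\subset\Omega$ is a product of $3nL$ sets, each of size $\ell-h$. Thus $|B|=W_0$. A coordinate of $u\in\Omega$ is *exceptional* if it lies outside the corresponding set. Call $j$ *bad* for $(u,B)$ if one of $u_{j1},u_{j2},u_{j3}$ has more than $0.45n$ exceptional coordinates. Say that $B$ *serves* $u$ if at most $6Le^{-n/200}$ indices are bad.

For a uniformly random grid, coordinates are exceptional independently with probability $h/\ell<0.4$. By Hoeffding's inequality, each $j$ is bad with probability at most $3e^{-n/200}$. By Markov's inequality, the grid serves $u$ with probability at least $1/2$. The covering argument gives $O(nL\log\ell)$ grids that together serve all of $\Omega$. Fix these grids for all batches, and assign each $u$ to one grid $B(u)$ that serves it.

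Let $(\Lambda^B_c)_{c\in B}$ be the Lagrange basis of $B$. Every coordinate of $\nu$ is less than $\ell-h$, so $u^\nu=\sum_{c\in B}\Lambda^B_c(u)c^\nu$. Equation (8) becomes

$$F_\nu=\sum_B\sum_{c\in B}c^\nu H_{B,c},\qquad H_{B,c}=\sum_{u:\,B(u)=B}\Lambda^B_c(u)Y_u. \tag{9}$$

The functions $H_{B,c}$ are the targets, and there are $O(nL\log\ell)W_0$ of them. For each $B$, the matrix $(c^\nu)$ is a Kronecker product of $3nL$ square matrices of order $\ell-h$. Applying it one coordinate at a time takes $O(nL\ell W_0)$ operations modulo $\ell^\kappa$. This proves the bound on $q$.

*Step 5: identify the target classes.* Fix $B$ and $c$. Expand $P_j$ in the monomials

$$(z_{j1}-c_{j1})^{e_1}z_{j2}^{e_2}z_{j3}^{e_3},\qquad e_1,e_2,e_3\in\{0,1\}^n,$$

and retain the coefficients with $|e_1|\le0.45n$. Do the same with the shift and the restriction placed on the second part, and then on the third. Let $\widehat p^{\,j}$ list all retained coefficients and the constant $1$.

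These entries are integer affine functions of $v$. Their height is at most $\ell^n$ times that of $p^j$, since a shift involves $n$ coordinates of $c$, each at most $\ell-1$. The binary entropy of $0.45$ is less than $0.993$, so the number of entries is at most

$$3\cdot2^{2n}\cdot2^{0.993n}+1\le8^{n'}.$$

After padding with zeros, $\widehat p^{\,j}$ is a register of order $n'$. It does not depend on the batch. The target class uses $\ell$ copies of each $\widehat p^{\,j}$.

Consider a term of $H_{B,c}$ with $\Lambda^B_c(u)\ne0$. Then $u$ agrees with $c$ on every coordinate that is not exceptional. If $j$ is not bad, $u_{j1}-c_{j1}$ has at most $0.45n$ nonzero coordinates. Hence $P_j(u_{j1},z_{j2},z_{j3})$ involves only retained coefficients. The same holds for the other two parts. So $\psi_j$ is a product of $\ell$ linear forms in $\widehat p^{\,j}$, with coefficients in $\mathbb Z[z]$. Assign one form to each copy of the register.

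In the summand of $\Psi$ indexed by $U$, the remaining factors are $a_j$ for $j\in U$ and $\psi_j$ for bad $j\notin U$. They have degree at most $1$ and $\ell$ in $v$, respectively. Their product has degree at most $\kappa+6\ell Le^{-n/200}$. Absorb it into the coefficients, and use the constant entry $1$ in the registers belonging to these indices.

Finally, $X$ is $R$-linear and maps every monomial in $z$ to an element of degree at most $E$. Thus $H_{B,c}$ has the form (5) with degree bound $E'$.

Its coefficients are found by expanding the formulas above, treating the new register entries as symbols. The numbers of grid points, sets $U$, monomials in $z$ and products of symbols are all $2^{O(n\ell L)}$. There are $2^{O(\lambda k)}$ monomials in $v$ of degree at most $k$. This gives the bound on $T$. $\square$

**Claim 3.6.** *Let $m\le8^\lambda k$. If $\mathcal P(m,\lfloor k/2\rfloor)$ has cost $(S,K)$, then $\mathcal P(m,k)$ has cost $(2^{f_0k}S,\ k^{O_\lambda(1)}K)$, where $f_0=2^{O(\log^2\lambda)}$.*

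*Proof.* Put $J=\lceil1000\ln\lambda\rceil$ and $\kappa=\lfloor k/(8J)\rfloor$. Let $n_*\ge2000$ be the least integer with

$$24\lambda^{2J}e^{-n_*/200}\le\frac1{8J}. \tag{10}$$

Then $n_*=O(\log^2\lambda)$.

*Step 1: reduce modulo prime powers.* There are at most $(e8^\lambda)^k\le2^{4\lambda k}$ monomials, so all values have absolute value at most $2^{5\lambda k}$. For large $\lambda$, the product of the primes in $[11,\lambda^2]$ is at least $2^{\lambda^2/2}$. Also $\kappa\lambda^2/2>5\lambda k+1$. By Chinese remaindering, it suffices to evaluate modulo $\ell^\kappa$ for each of these primes. Fix one such $\ell$.

*Step 2: introduce registers.* Add dummy variables so that their total number is the next multiple of $4k$, and partition them uniformly into $4k$ equal blocks. Two given variables share a block with probability at most $1/(4k)$. For a monomial of degree at most $k$, the expected number of such pairs is at most $k/8$. With probability at least $1/2$ there are at most $k/4$ pairs. In that case the monomial is a product of at most one variable from each block and at most $k/4$ further variables.

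By the covering argument, $O(\lambda k)$ partitions suffice for all monomials. Assign each monomial to one suitable partition, and split each polynomial accordingly. For each block, form a register from its variables and the constant $1$, padded with zeros. Each part of the polynomial now has the form (5), with $4k$ registers of order $\lambda$ and height $1$, and with $E=k/4$.

Steps 1 and 2 are reductions with $W_0=1$, $T=2^{O(\lambda k)}$ and $q=k^{O(1)}$.

*Step 3: shorten the registers.* Apply Claim 3.5 while the order $n$ exceeds $n_*$. In this range $n'\le0.999n$, so there are at most $J$ rounds. Before any round, $L\le4k\ell^{J-1}$. By (10), the round increases the degree bound by at most

$$\kappa+24k\lambda^{2J}e^{-n_*/200}\le k/(4J).$$

The degree bound therefore never exceeds $k/2$. Heights never exceed $\lambda^{2\lambda J}$, which is at most $2^k$ for large $k$. So the hypotheses of Claim 3.5 hold in every round. Each round has $\log T\le k\,2^{O(\log^2\lambda)}$ and $q=k^{O(1)}$.

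*Step 4: tabulate.* Each final class has at most $4k\lambda^{2J}8^{n_*}$ register entries, and each entry takes a value of $O(\lambda J\log\lambda)$ bits. All these values together form an address of $k\,2^{O(\log^2\lambda)}$ bits.

Given $W$ members of the class, do the following for every address. Substitute the register values specified by the address into (5). This leaves $W$ elements of $R$ of degree at most $\lfloor k/2\rfloor$. Lift their coefficients to integers in $[0,\ell^\kappa)$. Since $\ell^\kappa\le2^{\lambda\lfloor k/2\rfloor}$, the lifts lie in $\mathcal P(m,\lfloor k/2\rfloor)$. Build the assumed structure for them.

At query time, compute the address of $v$, query only the structure at that address, and reduce its answers modulo $\ell^\kappa$. Relative to $(S,K)$, this multiplies $S$ by $2^{k2^{O(\log^2\lambda)}}$ and $K$ by $k^{O(1)}$. Applying (4) to the at most $J+2$ preceding levels of reductions proves the claim. $\square$

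*Proof of Lemma 3.4.* Let $k_i=\lfloor k/2^i\rfloor$. For $i<2\lambda$ we have $m\le2^\lambda k\le8^\lambda k_i$, so Claim 3.6 applies at degree $k_i$. At degree $k_{2\lambda}$, the number of monomials is at most

$$(e8^\lambda)^{k/4^\lambda}\le2^{k/2^{\lambda+1}}.$$

Direct evaluation therefore has cost $S=K=k^{O(1)}2^{k/2^{\lambda+1}}$.

Now apply Claim 3.6 a total of $2\lambda$ times. This multiplies $S$ by at most $2^{f_0\sum_ik_i}\le2^{2f_0k}$, and $K$ by $k^{O_\lambda(1)}$. For large $k$, we obtain $S\le2^{(2f_0+1)k}$ and $K\le2^{k/2^\lambda}$. Take $f=2f_0+1$. $\square$

### 3.4 Recap of the Data Structure

The data structure stores the slab polynomials of all groups using Lemma 3.4. A query tests every group and then scans just one.

*Proof of Theorem 3.1.* Take $\lambda=AI$ for a sufficiently large absolute integer $A$. Then $m\le2^\lambda k$, the polynomials of Claim 3.3 lie in $\mathcal P(m,k)$, and $k/2^\lambda\le\sigma/2$. Take $f=2^{O(\log^2\lambda)}$ from Lemma 3.4, large enough that the time in Claim 3.3 is also at most $2^{fk}$. Set

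$$\sigma=\left\lfloor\frac{\delta\log N}{70\cdot2^If}\right\rfloor.$$

By (3), $s\le2^{fk}\le N^\delta$. We may assume $N$ is large in terms of $\gamma$ and $\delta$, since otherwise a linear scan suffices.

*Preprocessing.* Compute the codes and form $W=\lceil N/s\rceil$ groups. Repeat the following independently $\Theta(b)$ times. Sample $m$ code positions, shared by all groups. For each target $\tau$, apply Lemma 3.4 to the $W$ polynomials $\widetilde Q_{G,\tau}$. The total space and expected time are $O(bdN+bN^{1+\delta})$.

*Query.* Compute the code of $\boldsymbol w$ and evaluate all the polynomials. Accept a pair $(G,\tau)$ if the estimate of $Q_{G,\tau}(v)$ exceeds $3s/2$ in a majority of repetitions. Choose an accepted pair minimizing $|\tau-1/2|$. Return the point of its group that minimizes $|t(\boldsymbol x)-1/2|$. If no pair is accepted, return any point.

The time is

$$O\big(bd+b(W2^{\sigma/2}+N^\delta)+bs\big)=O\big(bd+bN^{1-\delta/(140\cdot2^If)}\big).$$

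Since $2^I=\Theta(\gamma^{-1/2})$ and $\lambda=O(\log(1/\gamma))$, we have $1/(140\cdot2^If)\ge\eta$ for a suitable absolute constant $C$.

*Correctness.* Fix the database codes. Call a decision about $(G,\tau)$ wrong if it rejects in the first case of Claim 3.2 or accepts in the second. By Claims 3.2 and 3.3, the probability of a wrong majority decreases exponentially in the number of repetitions. There are $2^b$ query codes, at most $N$ groups and $4^I+1$ targets. So $\Theta(b)$ repetitions ensure that, with probability at least $1-1/(2N)$, no decision is wrong for any query code. Assume this and (2).

Let $\boldsymbol x^*$ minimize $\alpha(\cdot,\boldsymbol w)$. Its group is accepted with a target within $\beta$ of $t(\boldsymbol x^*)$. The chosen pair $(G,\tau)$ therefore has $|\tau-1/2|\le|t(\boldsymbol x^*)-1/2|+\beta$. Because it was accepted, $G$ contains a point with $|t-\tau|<4\beta$. Thus the returned point satisfies

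$$|t(\boldsymbol x)-1/2|\le|t(\boldsymbol x^*)-1/2|+5\beta.$$

Applying (2) to both points gives $\alpha(\boldsymbol x,\boldsymbol w)\le\alpha(\boldsymbol x^*,\boldsymbol w)+7\pi\beta$, which implies (1). The two choices of $b$ in Sec. 3.1 give (a) and (b). $\square$

### 3.5 Application to Large-Scale Active Learning

An active learner's next hyperplane depends on the points returned earlier. A guarantee for each fixed query does not cover this dependence, but Theorem 3.1(b) does.

The learner also removes each point once it is labeled. If a group has lost a point, we ignore its tests and scan its remaining codes. We return the best point found, measured by $|t-1/2|$. The correctness proof applies to the intact groups, so (1) holds for the remaining pool. After at most $\sqrt N$ removals, the extra query time is $O(bs\sqrt N)$, which is within the stated bound.

Bias terms and unnormalized data can be handled by adding coordinates. For $\|\boldsymbol x\|\le1$, $\|\boldsymbol w\|=1$ and $|w_0|\le1$, use the unit vectors

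$$\frac{(\boldsymbol x,\,1,\,\sqrt{1-\|\boldsymbol x\|^2})}{\sqrt2},\qquad\frac{(\boldsymbol w,\,w_0,\,0)}{\sqrt{1+w_0^2}}.$$

For these vectors, $\sin\alpha=|\boldsymbol w^T\boldsymbol x+w_0|/\sqrt{2(1+w_0^2)}$. Sine is increasing and $1$-Lipschitz on $[0,\pi/2]$. The returned point therefore minimizes the margin $|\boldsymbol w^T\boldsymbol x+w_0|$ to within $2\gamma$.

## 4 Results

Our results are theoretical, so we compare exponents.

**Comparison with earlier bounds.** Suppose one point lies on the hyperplane, and any point within angle $\gamma$ is an acceptable answer. The quadratic embedding of [1] turns this into near neighbor search with approximation factor $\sqrt{1+\sin^2\gamma}$. The savings as $\gamma\to0$ are as follows.

| Method | Queries | Saving $1-\rho$ |
|---|---|---|
| H-Hash, EH-Hash [1], bilinear hashing [2] | one at a time | $\Theta(\gamma^2)$ |
| Distance-sensitive hashing [5] | one at a time | $(2+o(1))\gamma^2$ |
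| Embedding with data-dependent hashing [6, 7] | one at a time | $\Theta(\gamma^2)$ |
| Embedding with the algorithm of [11] | batch of $N$ | $\Omega(\gamma^{2/3}/\log(1/\gamma))$ |
| Theorem 3.1, any fixed $\delta$ | one at a time | $\gamma^{1/2+o(1)}$ |

**Comparison with a lower bound for hashing.** Andoni et al. [7] study the list-of-points model, which includes data-independent hash tables and filters. Their hard instance has $N$ random sign vectors in dimension $\omega(\log N)$, and a query with expected correlation $\mu$ with one of them. They prove that finding this point with space $N^{1+\delta}$ and query time $N^\rho$ requires

$$\sqrt\rho+\mu\sqrt\delta\ge\sqrt{1-\mu^2}-o(1).$$

Take $\mu=2\gamma$ and normalize the vectors. Append the coordinate $\sqrt\mu$ to each point and $-\sqrt\mu$ to the query, and normalize again. With high probability, the planted point is now at angle $o(1)$ from the query hyperplane. All others are at angle at least $\mu/(1+\mu)-o(1)\ge4\gamma/3-o(1)$. An answer satisfying (1) must be the planted point.

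In this model the saving is therefore at most $\mu^2+2\mu\sqrt\delta+o(1)=O(\gamma)$. For each fixed $\delta$ and all sufficiently small $\gamma$, Theorem 3.1 is faster than every structure in the model by a polynomial factor in $N$.

**Conclusions.** We have improved the saving for hyperplane queries from order $\gamma^2$ to $\gamma^{1/2+o(1)}$, with space exponent arbitrarily close to one. The constants are very large. The improvement holds for sufficiently small $\gamma$, and we do not claim that the structure is practical or that it beats hashing at moderate angles. We also do not claim that the power $1/2$ is optimal. Slab polynomials of lower degree, with similar bounds on their coefficients and number of variables, would improve it through Lemma 3.4.
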